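# The Price of Teaching First: Nurture-then-Nature Teaching of Monotone Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Nurture-then-Nature teaching, the teacher commits to a few examples before the learner receives an i.i.d. sample. We compare this teacher with a *hindsight* teacher, who sees a sample of size $n$ and then adds $B$ examples. We work in the instance-aware setting, on a finite pool of $N$ examples, with any *monotone* learner, meaning one whose risk never rises with more correct examples. For constant success probability and $\Lambda=B\log N$, a teacher who goes first matches hindsight with $O(\Lambda^2)$ examples and $3n$ samples, or with $O(\Lambda)$ examples and $O(n\log\Lambda)$ samples. In between, $O(\Lambda^{L/(L-1)})$ examples suffice when the sample grows by any fixed factor above $L\in\{2,4,8,\dots\}$. This exponent is optimal, already for $B=1$. We also give polynomial-time algorithms that call the hindsight teacher once and use the learner as a black box. One needs $O(\Lambda^2\log n)$ examples and $5n$ samples. The other needs $O(\Lambda)$ examples and $O(n\log n\log\Lambda)$ samples.

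## 1 INTRODUCTION

Machine teaching asks for a small dataset that leads a learner to a target concept (Goldman & Kearns, 1995). The paper *Optimal Dataset Design for Nurture-then-Nature Teaching* (Anonymous), which we call the NtN paper, adds a second phase in which the learner receives i.i.d. examples. For a general learner, it finds an optimal teaching set by assuming that the risk is linear in the dataset. It leaves the nonlinear case open.

The new difficulty in this model is the order of the phases. Consider a mentor who can show a trainee a handful of cases. After the trainee's first year, the mentor could review the year and supply exactly what was missing. This is classical single-phase teaching. Before the year begins, the same handful must work for most of the years that might follow. This raises the question:

*How much does a teacher lose by having to go first?*

We answer it for monotone learners on finite pools, when the teacher knows the environment. This covers the version space learner of every hypothesis class on such a pool, and it needs no linearity. We make two contributions.

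1. **The optimal trade-off.** Hindsight can be replaced by a somewhat larger budget and a somewhat larger sample (Theorem 1). The exchange rate is the same for all monotone learners, and version space learners show that it cannot be improved in general (Theorem 5).

2. **Efficient black-box teaching.** Our algorithms simulate nature once, obtain one hindsight lesson, and distil the result into a teaching set that works on fresh data (Theorem 4). Thus NtN teaching reduces to one classical teaching problem and polynomially many retrainings. The first algorithm rests on a generalization theorem that does not depend on the size of the teaching set (Theorem 3).

Table 1 gives the bounds when the hindsight teacher succeeds with probability at least $1/2$ and we ask for the same. Here $B\ge1$ and $\Lambda=B\log N$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

| Budget | Nature's sample size | Status |
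|---|---|---|
| $O_{L,\gamma}(\Lambda^{L/(L-1)})$ | $e^\gamma Ln$, for $\gamma>0$, $L=2,4,8,\dots$ | existence; exponent optimal as $\gamma\to0$ |
| $O(\Lambda)$ | $O(n\log\Lambda)$ | existence; overhead optimal |
| $O(\Lambda^2\log n)$ | $5n$ | polynomial time, one hindsight call |
| $O(\Lambda)$ | $O(n\log n\log\Lambda)$ | polynomial time, one hindsight call |

Table 1: The price of teaching first. Optimality refers to worst-case instances with $B=1$.

## 2 RELATED WORKS

Kobayashi & Shinohara (2009) study budgeted teaching in a single phase. Dasgupta et al. (2019) teach a black-box learner interactively, also without a nature phase. The NtN paper uses the linear datamodels of Ilyas et al. (2022). None of these compares teaching before and after a sample.

The closest comparison appears in robust statistics. Blanc et al. (2022) and Blanc & Valiant (2024) show that adaptive and oblivious adversaries are equivalent, after the algorithm is modified to subsample a polynomially larger dataset. Deng et al. (2020) separate data-aware from data-oblivious poisoning. We leave the learner unchanged, and our sample grows by a constant or polylogarithmic factor.

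Teaching sets resemble the boosters of sharp threshold theory. Bourgain's theorem (Friedgut, 1999) concerns events of constant probability; see Filmus & Minzer (2026) for recent progress in that regime. We need exponentially rare events, which are treated through global hypercontractivity by Keevash et al. (2019) and Keller et al. (2023). Theorem 1 improves a threshold bound of Keevash et al. from polynomial to logarithmic (Remark 3).

Several of our tools have earlier sources. Minimum fragments are due to Park & Pham (2024). Shrinking fragments over rounds of sampling goes back to Alweiss et al. (2021) and Frankston et al. (2021), with an overhead logarithmic in the size of the minimal successful sets. Taking a union of solutions to simulated scenarios is the boosted sampling of Gupta et al. (2004). Our weighted scan resembles annealed importance sampling (Neal, 2001), and our first-witness rule is a form of stable compression (Bousquet et al., 2020). The only result we use in the main proofs is the inequality of Harris (1960).

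## 3 PROBLEM FORMULATION

### 3.1 THE LEARNER AND THE ENVIRONMENT

Let $\mathcal Z$ be a pool of $N$ correctly labelled examples, and let $P$ be a distribution on it. As in the datamodel formulation, a dataset is a subset $D\subseteq\mathcal Z$. Training on $D$ gives risk $R(D)$.

**Definition 1** (Monotone learner). *A learner is monotone if $D\subseteq D'$ implies $R(D')\le R(D)$.*

A version space learner scored by its worst consistent hypothesis is monotone. So is a linear datamodel with nonpositive weights.

Fix a target risk $\epsilon$, and call the datasets in $U=\{D:R(D)\le\epsilon\}$ *successful*. This family is *increasing*, that is, closed under supersets. We write $U_T=\{D:D\cup T\in U\}$.

A sample of size $a$, written $D_a$, consists of the distinct examples among a Poisson$(a)$ number of draws from $P$. It contains each $x$ independently with probability $1-e^{-aP_x}$. The union of independent copies of $D_a$ and $D_b$ has the law of $D_{a+b}$.

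**Remark 1.** *1.) Fixed sample sizes cost only constants. For an integer $n$, the median of Poisson$(n)$ is $n$. So success probability $\pi$ with exactly $n$ draws gives at least $\pi/2$ for $D_n$, and failure probability $\delta$ for $D_a$ gives at most $2\delta$ with exactly $\lceil a\rceil$ draws. 2.) Multiplying the sample size by an integer $j$ reduces failure probability $\delta$ to at most $\delta^j$.*

### 3.2 THE TEACHER

We consider two teachers, both of whom know $P$.

1. **NtN teacher.** It chooses $T\subseteq\mathcal Z$ in advance and succeeds at size $a$ if $T\cup D_a\in U$.
2. **Hindsight teacher.** It sees $D_n$, chooses $T_0$ with $|T_0|\le B$, and succeeds if $T_0\cup D_n\in U$.

With the same budget and sample size, the best hindsight teacher does at least as well as every NtN teacher. It also does at least as well as every teacher who interleaves its examples with nature's.

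## 4 THE PRICE OF TEACHING FIRST

**Theorem 1** (Exchange rate). *Let the learner be monotone. Suppose that a hindsight teacher with budget $B\ge0$ succeeds with probability at least $\pi\in(0,1)$ at size $n$, and put*
$$\Lambda=B\ln(N+1)+\ln(1/\pi).$$
*For all $k,\gamma>0$ there is a set $T$ with $|T|\le B+k$ such that, for every $L\in\{1,2,4,8,\dots\}$,*
$$-\ln\Pr\big(T\cup D_{e^\gamma Ln}\in U\big)\ \le\ \Lambda\left(\frac{32\Lambda}{\gamma k}\right)^{L-1}.\tag{1}$$

The left side of (1) is at least the failure probability. Taking $L=2$ and $e^\gamma=3/2$ gives failure probability $\delta$ with budget $B+O(\Lambda^2/\delta)$ and sample size $3n$. Taking $\gamma=1$ and solving for $L$ gives the whole trade-off.

**Corollary 2.** *In Theorem 1, let $\pi\le1/2$, $\delta\le1/2$ and $k\ge64\Lambda$. Then budget $B+k$ gives failure probability at most $\delta$ at sample size*
$$O\!\left(n\,\frac{\log(k/\delta)}{\log(k/\Lambda)}\right).$$

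The proof starts from a rare successful dataset and rehearses it against fresh samples. Each rehearsal needs only a few of its examples, and the teacher collects these. If fresh data still struggled after many rehearsals, the original dataset would have been even rarer than it is. Complete proofs are in the appendix.

**Remark 2** (Expected risk). *Let $R$ take values in $[0,1]$, let $\delta\le1/2$, and put $r=\mathbb E\min_{|T_0|\le B}R(T_0\cup D_n)$. This is at most the optimal expected NtN risk with budget $B$ and size $n$. By Markov's inequality, hindsight reaches $\epsilon=r+\delta$ with probability at least $\delta/2$. Corollary 2 with $\pi=\delta/2$ therefore gives an NtN teaching set of expected risk at most $r+2\delta$.*

**Remark 3** (Sharp thresholds). *Let $f$ be a monotone Boolean function with critical probability $p_c$, and let $p\le p_c$ and $M\ge2$. Call $f$ $M$-global on $[p,p_c]$ if $\mu_q(f_{J\to1})\le\mu_q(f)^{0.01}$ whenever $q\in[p,p_c]$ and $|J|\le M$. If also $\mu_p(f)\ge e^{-M/C}$ for a large constant $C$, then Keevash et al. (2019, Theorem 1.6) prove $p_c\le M^Cp$. Theorem 1 with $B=0$ gives $p_c=O(p\log M)$.*

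## 5 EFFICIENT BLACK-BOX TEACHING

The proof of Theorem 1 samples from rare events and finds minimum fragments, so it is not efficient. We now use only three resources: samples from $P$, retraining calls that decide whether $D\in U$, and one call to a hindsight teacher.

Fix an order on $\mathcal Z$. A subscript such as $<x$ restricts a set to the examples before $x$. Our basic routine replaces a successful dataset $H$ by a fresh sample $S$, one position at a time.

> **Scan$_U(H,S)$**, for $H\in U$. Start with $F=\emptyset$. For each $x\in H\setminus S$ in increasing order, add $x$ to $F$ if $(S\cup F)_{<x}\cup H_{>x}\notin U$. Return $F$.

The set $(S\cup F)_{\le x}\cup H_{>x}$ stays in $U$ throughout. Hence $F\subseteq H$ and $F\cup S\in U$. The routine makes at most $|H|$ retraining calls.

### 5.1 CONSTANT SAMPLE OVERHEAD

> **Rehearse$_U(A,M)$**, for $A\in U$. Draw independent samples $S_1,\dots,S_M$ of size $2n$. Return $\bigcup_j\mathrm{Scan}_U(A,S_j)$.

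The output may have more than $M$ elements, so a compression bound cannot show that it works on new data. Nevertheless, it does once the sample is slightly enlarged.

**Theorem 3** (Rehearsals generalize). *Let $U$ be increasing, $m\ge1$ an integer, $\delta\in(0,1)$, and $M\ge(3m/\delta)\ln(2n+2)$. Draw $A$ of size $n$ and $S_1,\dots,S_M$ of size $2n$, independently. Except with probability $6\cdot2^{-m}/\delta$, every $W\subseteq A$ with $W\cup S_j\in U$ for all $j$ satisfies*
$$\Pr(W\cup D_{5n}\notin U)\le\delta.$$

### 5.2 LINEAR BUDGET

The second algorithm keeps a fragment only when further sampling fails to shrink it. Let $n\ge2$, and let $k\ge2$ be an integer. Put $z=2500$, $\ell=\max\{2,\lceil\log_2n\rceil\}$, $s_0=k$, and
$$s_i=s_{i-1}-\lceil s_{i-1}/\ell\rceil .$$
Let $r\le\ell\ln k+1$ be the first index with $s_r=0$.

> **Distil$_U(A,k)$**, for $A\in U$. Start with $T=\emptyset$ and run $k$ trials.
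>
> 1. Draw $S_0$ of size $2n$ and $S_1,\dots,S_r$ of size $zn$. Put $Y_i=T\cup S_0\cup\dots\cup S_i$.
> 2. Let $H_0=\mathrm{Scan}_U(A,S_0)\setminus T$. Abort if $|H_0|>k$.
> 3. For $i=1,\dots,r$, let $H_i=\mathrm{Scan}_{U_{Y_{i-1}}}(H_{i-1},S_i)$. If $|H_i|>s_i$, add $H_{i-1}$ to $T$ and end the trial.
>
> Return $T$.

To teach, we draw $A$ of size $n$ and ask the hindsight teacher for $T_0$. If $A\cup T_0\in U$, we run either algorithm on $A$ for the family $U_{T_0}$ and add $T_0$ to its output.

**Theorem 4** (Reduction to one hindsight call). *Let the learner be monotone, and let $n\ge2$. Suppose that the hindsight teacher has budget $B$ and succeeds with probability at least $\pi$ at size $n$. Let $\beta,\delta\in(0,1)$. Each of the following holds with probability at least $\pi-\beta$.*

1. *Put $m=\lceil\log_2(7(N+1)^B/(\beta\delta))\rceil$ and $M=\lceil(3m/\delta)\ln(2n+2)\rceil$. Rehearse gives a teaching set of at most $B+mM$ examples that fails with probability at most $\delta$ at size $5n$.*
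2. *Put $k=\lceil4\ln(3(N+1)^B/\beta)\rceil$. Distil gives a teaching set of at most $B+k$ examples that fails with probability less than $1/2$ at size $(2+rz)n=O(n\log n\log k)$.*

*The algorithms make at most $M|A|$ and $k|A|+rk^2$ retraining calls, respectively, after the initial check. Here $\mathbb E|A|\le n$.*

## 6 LOWER BOUNDS

Both examples below use a version space learner and $\epsilon=0$.

**Theorem 5** (Optimality).

1. *For every integer $k\ge1$ and every $0<\Lambda\le k$, there is an instance with $\Pr(D_n\in U)=e^{-\Lambda}$ such that, for all $|T|\le k$ and $L\ge1$,*
$$-\ln\Pr(T\cup D_{Ln}\in U)\ \ge\ \frac\Lambda4\left(\frac{\Lambda}{4k}\right)^{L-1}.$$
2. *For all integers $1\le s\le k/2$, there is an instance with $N=2k+\binom{2k}{s}$ on which one hindsight example succeeds with probability at least $1/2$ at size $n$. If an NtN teacher with budget $k$ succeeds on it with probability at least $1/2$ at size $Ln$, then*
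$$(4k/s)^L\ \ge\ \frac{k}{2\ln(2k+2)}.\tag{2}$$

Part 1 has the same form as (1). For part 2, note that $\ln N\le s\ln(4ek/s)$. When $k/s$ exceeds an absolute constant, (2) therefore gives
$$L=\Omega\big(\log k/\log(k/\ln N)\big).$$
This matches Corollary 2 for $B=1$ and $\pi=\delta=1/2$.

For a fixed $L>1$, take $s=\lceil8k^{1-1/L}(2\ln(2k+2))^{1/L}\rceil$ and let $k\to\infty$. Then (2) fails, while $\ln N\le k^{1-1/L+o(1)}$. So a budget of $(\ln N)^{L/(L-1)-o(1)}$ is necessary.

## 7 LIMITATIONS & CONCLUSION

For monotone learners on finite pools, going first has a bounded price that does not depend on the hypothesis class. Given one solution of a classical teaching problem, a good NtN teaching set can be found efficiently.

Several questions remain. We prove nothing for a sample overhead of two or less, and the exact exponent is established only at powers of two. Our hindsight lower bound uses $B=1$, so better bounds for large $B$ are not excluded. The efficient algorithms do not attain the full curve of Theorem 1, and they require a hindsight teacher. Finally, non-monotone learners, such as the perceptron, are not covered.

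## APPENDIX: PROOFS

### A.1 TWO BASIC LEMMAS

**Lemma 6** (Scans are short). *Let $U$ be increasing, $a>0$ and $z>1$, and let $S$ be a sample of size $za$. Put $p_x=1-e^{-aP_x}$ and $p(H)=\prod_{x\in H}p_x$.*

1. *If $A$ is an independent sample of size $a$, then $\mathbb E\big[\mathbf 1_{A\in U}\,z^{|\mathrm{Scan}_U(A,S)|}\big]\le1$.*
2. *If $a\ge1$ and $F$ denotes $\mathrm{Scan}_U(H,S)$, then $\sum_{H\in U}p(H)\,\mathbb E\big[z^{|F|}a^{-|H\setminus F|}\big]\le e$.*

*Proof.* Put $q_x=1-e^{-zaP_x}$. Convexity gives $z(e^{aP_x}-1)\le e^{zaP_x}-1$, that is,
$$zp_x(1-q_x)\le q_x(1-p_x).\tag{3}$$
For part 1, let $u_x=1-p_x$ and $y=1$. For part 2, let $u_x=1$ and $y=1/a$. In both cases $c_x:=u_x+yp_x\ge1$. Give $H$ the weight $w(H)=p(H)\prod_{x\notin H}u_x$.

Identify $\mathcal Z$ with $\{1,\dots,N\}$. Let $C_i=(S\cup F)_{\le i}\cup H_{>i}$, and define
$$W_i(C)=\sum_{H\in U}w(H)\,\mathbb E\big[z^{|F_{\le i}|}\,y^{|(H\setminus F)_{\le i}|}\,\mathbf 1_{C_i=C}\big].$$
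This vanishes for $C\notin U$. We claim that $W_i(C)$ is at most the product of the following factors.

| | $x\in C$ | $x\notin C$ |
|---|---|---|
| $x\le i$ | $c_xq_x$ | $c_x(1-q_x)$ |
| $x>i$ | $p_x$ | $u_x$ |

The claim holds for $i=0$. For the inductive step, let $x=i+1$ and fix $D\subseteq\mathcal Z\setminus\{x\}$. Let $\omega$ be the product of the factors of $D$ at all positions other than $x$. Then $W_i(D)\le\omega u_x$ and $W_i(D\cup\{x\})\le\omega p_x$. Whether $x\in S$ is independent of the earlier steps.

- If $D\in U$, then $x$ is not added to $F$. The two states carry new total weight at most $\omega(u_x+yp_x)=\omega c_x$. It is split between $D\cup\{x\}$ and $D$ in proportions $q_x$ and $1-q_x$.
- If $D\notin U$, only $D\cup\{x\}$ can carry weight, and the state stays there. By (3), its new weight is at most $\omega p_x(q_xy+(1-q_x)z)\le\omega q_x\le\omega c_xq_x$.

This proves the claim. Summing $W_N(C)$ over $C$ gives at most $\prod_xc_x$. This product equals 1 in part 1. It is at most $e$ in part 2, because $\sum_xp_x\le a$. ∎

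Harris's inequality says that, under a product measure on the subsets of a finite set, an increasing event and a decreasing event are nonpositively correlated.

**Lemma 7** (First witnesses). *Let $\mathcal G_1,\dots,\mathcal G_j$ be fixed, linearly ordered families of sets, and let $A$ be a sample of size $a$. Condition on the event that, for each $i$, the first member of $\mathcal G_i$ contained in $A$ is $f_i$. Put $t=\bigcup_if_i$. Then every increasing event for $A\setminus t$ has probability at most its probability for $D_a\setminus t$. The reverse inequality holds for decreasing events.*

*Proof.* The conditioning event says that $t\subseteq A$ and that $A$ contains no member of $\mathcal G_i$ preceding $f_i$, for any $i$. Given the first condition, $A\setminus t$ has the law of $D_a\setminus t$, and the second condition is decreasing. Apply Harris's inequality. ∎

### A.2 THE EXCHANGE RATE

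Write $\lambda(U,a)=-\ln\Pr(D_a\in U)$.

**Lemma 8** (One stage). *Let $U$ be increasing with $\lambda(U,a)\le\Lambda$, where $\Lambda>0$. For all $z>1$ and $\Lambda'>0$, there is a set $T$ with*
$$|T|\le\frac{2\Lambda^2}{\Lambda'\ln z}\qquad\text{and}\qquad\lambda(U_T,(1+z)a)\le\Lambda'.$$

*Proof.* Let $M=\lceil2\Lambda/\Lambda'\rceil$. If $M=1$, take $T=\emptyset$. Otherwise, draw $A$ of size $a$ and $S_1,\dots,S_M$ of size $za$, independently. Order the subsets of $\mathcal Z$ by size, with a fixed rule for ties.

Let $E_j$ be the event that $A\cup S_i\in U$ for all $i\le j$. On $E_j$, let $F_j$ be the first subset of $A$ with $F_j\cup S_j\in U$. Put $T_j=F_1\cup\dots\cup F_j$ and $T_0=\emptyset$ within this proof. Define $g(t,S)=\Pr(t\cup S\cup D_a\in U)$.

Condition on $S_1,\dots,S_j$, on $E_{j-1}$, and on $F_1,\dots,F_{j-1}$. By Lemma 7, the event $E_j$ has conditional probability at most $g(T_{j-1},S_j)$. By induction,
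$$\mathbb E\Big[\mathbf 1_{E_M}\prod_{j=1}^Mg(T_{j-1},S_j)^{-1}\Big]\le1.$$
The expression inside is read as zero off $E_M$, and on $E_M$ each $g$ is almost surely positive.

Let $\mathbb E^*$ denote expectation given $A\in U$. This event implies $E_M$ and has probability at least $e^{-\Lambda}$. Jensen's inequality gives
$$\sum_{j=1}^M\mathbb E^*\big[-\ln g(T_{j-1},S_j)\big]\le\Lambda.$$
Under this conditioning, $S_j$ is still a sample of size $za$ independent of $T_{j-1}$. Applying Jensen's inequality to $S_j$ gives
$$\sum_{j=1}^M\mathbb E^*\lambda\big(U_{T_{j-1}},(1+z)a\big)\le\Lambda.$$

Next, $|F_j|\le|\mathrm{Scan}_U(A,S_j)|$. So Lemma 6(1) and Jensen's inequality give $\mathbb E^*|F_j|\le K:=\Lambda/\ln z$.

Choose $J$ uniformly from $\{1,\dots,M\}$ and let $T=T_{J-1}$. Then
$$\mathbb E^*\left[\frac{|T|}{(M-1)K}+\frac{\lambda(U_T,(1+z)a)}{2\Lambda/M}\right]\le\frac12+\frac12 .$$
For some outcome, both terms are at most 1. The lemma follows from $M-1\le2\Lambda/\Lambda'\le M$. ∎

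**Proof of Theorem 1.** There are at most $(N+1)^B$ possible hindsight lessons. Hence some fixed $T_0$ with $|T_0|\le B$ has $\lambda(U_{T_0},n)\le\Lambda$. For $i\ge0$, put
$$\rho=\frac{32\Lambda}{\gamma k},\qquad\Lambda_i=\Lambda\,4^{-i}\rho^{2^i-1},\qquad\ln z_i=\gamma2^{-i-1},$$
and let $a_0=n$ and $a_{i+1}=(1+z_i)a_i$.

Suppose that $\lambda(U_{T_i},a_i)\le\Lambda_i$. Lemma 8, applied to $U_{T_i}$, gives $T_{i+1}\supseteq T_i$ with $\lambda(U_{T_{i+1}},a_{i+1})\le\Lambda_{i+1}$ and
$$|T_{i+1}\setminus T_i|\le\frac{2\Lambda_i^2}{\Lambda_{i+1}\ln z_i}=k\,2^{-i-1}.$$
Therefore $T=\bigcup_iT_i$ has at most $B+k$ elements. Since $1+z_i\le2z_i$, we have $a_i\le2^ie^\gamma n$. Monotonicity now gives (1) for $L=2^i$. ∎

**Proof of Corollary 2.** Take $\gamma=1$. Let $L$ be the least power of two with $L-1\ge\ln(\Lambda/\delta)/\ln(k/(32\Lambda))$. Then the right side of (1) is at most $\delta$. Since $k\ge64\Lambda$, we have $\ln(k/(32\Lambda))\ge\frac16\ln(k/\Lambda)$, which gives the stated size. ∎

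**Proof of Remark 3.** Take $C\ge64$. Let $P$ be uniform on the coordinates, and choose $n$ so that $D_n$ has bias $p$. Apply Theorem 1 with $B=0$, $\Lambda=M/64$, $k=M$ and $\gamma=1$. For some $L=O(\log M)$, we obtain $|T|\le M$ with $\mu_q(f_{T\to1})\ge0.999$, where $q=1-(1-p)^{eL}\le eLp$. If $q\le p_c$, globalness would bound this measure by $2^{-0.01}<0.999$. Hence $p_c<q$. ∎

### A.3 REHEARSALS GENERALIZE

**Proof of Theorem 3.** Let $V=\{D:D\cup S_j\in U\text{ for all }j\}$, which is increasing. Let $Q$ be an independent sample of size $3n$.

*Step 1: every member of $V$ inside $A$ can be shortened with the help of $Q$.* Fix $S_1,\dots,S_M$. Call $W\in V$ *rigid* if
$$\Pr_Q\big(\text{no }G\subseteq W\text{ with }|G|\le m\text{ has }G\cup Q\in V\big)>\delta/3.$$
Order the rigid sets, and condition on $W$ being the first one contained in $A$. Let $S'$ be a fresh sample of size $2n$. Consider the event
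$$\text{no }G\subseteq W\text{ with }|G|\le m\text{ has }G\cup(A\setminus W)\cup S'\in V.\tag{4}$$
This event is decreasing in $A\setminus W$. By Lemma 7, its probability can only fall if we replace $A\setminus W$ by $D_n\setminus W$, and then by $D_n$. Since $D_n\cup S'$ has the law of $Q$, event (4) has conditional probability greater than $\delta/3$.

On (4), we have $A\in V$, and $F=\mathrm{Scan}_V(A,S')$ has more than $m$ elements. Otherwise $G=F\cap W$ would violate (4). By Lemma 6(1), $\Pr(A\in V,\ |F|>m)\le2^{-m}$. Hence
$$\Pr(A\text{ contains a rigid set})\le3\cdot2^{-m}/\delta.$$

*Step 2: short sets do not overfit.* Say that *overfitting* occurs if some $G\subseteq A$ with $|G|\le m$ has $G\cup Q\in V$ but
$$\Pr_{D_{2n}}(G\cup Q\cup D_{2n}\notin U)>\delta/3.$$
Given $A$ and $Q$, a set $G$ satisfying this inequality passes all $M$ rehearsals with probability at most $e^{-\delta M/3}\le(2n+2)^{-m}$. The expected number of subsets of $A$ of size at most $m$ is at most $\sum_{i\le m}n^i/i!\le(n+1)^m$. So overfitting has probability at most $2^{-m}$.

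By Markov's inequality, except with probability $3\cdot2^{-m}/\delta$ over $A,S_1,\dots,S_M$, overfitting has probability at most $\delta/3$ over $Q$.

*Step 3: combining.* Exclude both exceptional events, and let $W\subseteq A$ belong to $V$. With probability at least $1-2\delta/3$ over $Q$, some $G\subseteq W$ with $|G|\le m$ has $G\cup Q\in V$, and there is no overfitting. For such $Q$, the dataset $W\cup Q\cup D_{2n}$ fails with probability at most $\delta/3$. The total failure probability is at most $\delta$, and $Q\cup D_{2n}$ has the law of $D_{5n}$. ∎

### A.4 THE ALGORITHMS

**Lemma 9.** *Let $U$ be increasing, let $A$ be a sample of size $n\ge2$, and put $n'=(2+rz)n$. Call $T$ bad if $\Pr(T\cup D_{n'}\in U)\le1/2$. With probability at most $3(3/4)^k$, we have $A\in U$ and $\mathrm{Distil}_U(A,k)$ aborts, returns a bad set, or returns more than $k$ examples.*

*Proof.* By Lemma 6(1), the probability that $A\in U$ and the algorithm aborts is at most $k2^{-k}\le(3/4)^k$. For the other two events, we take a union bound over all possible runs. Let $p(\cdot)$ be as in Lemma 6 with $a=n$, so that $p(T)=\Pr(T\subseteq A)$.

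Fix the current set $T$ and the samples of one trial. The *possible updates* are the following.

- The null update, if $Y_r\in U$.
- Adding $H$ in round $i$, if $H\cap T=\emptyset$, $|H|\le s_{i-1}$, $H\in U_{Y_{i-1}}$, and $F=\mathrm{Scan}_{U_{Y_{i-1}}}(H,S_i)$ has $|F|>s_i$.

This list does not depend on $A$. A trial that does not abort performs one of these updates. In particular, if it adds nothing, then $H_r=\emptyset$ and so $Y_r\in U$.

Give the null update weight 1, and give the addition of $H$ weight $2^{|H|}p(H)$. Consider an addition in round $i$, and write $s=s_{i-1}$. Then $|F|>s-s/\ell\ge s/2$ and $|H\setminus F|<s/\ell$. Since $n^{1/\ell}\le2$,
$$z^{|F|}n^{-|H\setminus F|}\ge(\sqrt z/2)^s=25^s.$$
The sample $S_i$ is independent of $Y_{i-1}$. By Lemma 6(2), the additions in round $i$ have expected total weight at most $e(2/25)^s$. The numbers $s_0,\dots,s_{r-1}$ are distinct positive integers. So all additions together have expected weight at most $2e/23<1/4$.

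Thus the possible updates from $T$ have expected total weight at most $5/4$. If $T$ is bad, the null update is available with probability at most $1/2$, and the bound improves to $3/4$.

Let $\mathcal T$ be the multiset of sets reachable from $\emptyset$ by $k$ possible updates. Weights multiply along a run, different trials use independent samples, and every subset of a bad set is bad. Therefore
$$\mathbb E\sum_{T\in\mathcal T}2^{|T|}p(T)\le(5/4)^k,\qquad\mathbb E\sum_{T\in\mathcal T,\ T\text{ bad}}p(T)\le(3/4)^k.$$
The output belongs to $\mathcal T$ and is contained in $A$, and $\mathcal T$ is independent of $A$. So the output is bad with probability at most $(3/4)^k$. It has more than $k$ elements with probability at most $(5/8)^k$. ∎

**Proof of Theorem 4.** First fix a lesson $T_0$, and consider either algorithm for the increasing family $U_{T_0}$.

For Rehearse, let $F_1,\dots,F_M$ be the outputs of the scans. Convexity and Lemma 6(1) give
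$$\mathbb E\Big[\mathbf 1_{A\in U_{T_0}}\,2^{\frac1M\sum_j|F_j|}\Big]\le1.$$
So the probability that $A\in U_{T_0}$ and the output exceeds $mM$ examples is at most $2^{-m}$. The output is a subset of $A$ that passes every rehearsal. By Theorem 3, the probability that $A\in U_{T_0}$ and either guarantee fails is at most
$$7\cdot2^{-m}/\delta\le\beta(N+1)^{-B}.$$

For Distil, Lemma 9 bounds the corresponding probability by $3(3/4)^k\le\beta(N+1)^{-B}$.

Now take a union bound over the at most $(N+1)^B$ lessons. Except with probability $\beta$, the guarantee holds whenever the hindsight teacher succeeds, however its lesson depends on $A$. The bounds on retraining calls follow because a scan of $H$ makes at most $|H|$ calls. ∎

### A.5 LOWER BOUNDS

**Proof of Theorem 5.** In both parts, the target labels every point 0, and we identify a hypothesis with its set of positive points.

*Part 1.* Let $P$ be uniform on $2k$ points, and let the class consist of the target and all singletons. A dataset is successful exactly when it contains every point.

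Put $y=1-e^{-\Lambda/(2k)}\ge\Lambda/(4k)$ and $n=2k\ln(1/y)$. Each point is missing from $D_n$ independently with probability $y$, so $\Pr(D_n\in U)=e^{-\Lambda}$. A set $T$ with $|T|\le k$ leaves at least $k$ points untaught. Hence
$$-\ln\Pr(T\cup D_{Ln}\in U)\ge-k\ln(1-y^L)\ge k\left(\frac{\Lambda}{4k}\right)^L.$$

*Part 2.* Let $P$ be uniform on $2k$ ordinary points. For every $s$-element set $W$ of ordinary points, add a key $\kappa_W$ of mass zero. The class consists of the target and, for every nonempty set $E$ of ordinary points, the hypothesis
$$E\cup\{\kappa_W:E\subseteq W\}.$$
Each of these hypotheses has positive risk. So a dataset is successful exactly when it misses no ordinary point, or contains a key $\kappa_W$ such that $W$ includes all its missing ordinary points.

Take $n=2k\ln(4k/s)$. The expected number of missing ordinary points is $s/2$. With probability at least $1/2$, at most $s$ are missing, and one key completes the dataset.

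Now fix $T$ with $|T|\le k$. At size $Ln$, each untaught ordinary point is missing independently with probability $y=(s/(4k))^L$. For a given key $\kappa_W\in T$ to suffice, nature must supply at least $k-s\ge k/2$ specified points. The same is true for success without a key. Therefore
$$\Pr(T\cup D_{Ln}\in U)\le(k+1)e^{-ky/2}.$$
If this probability is at least $1/2$, then $ky\le2\ln(2k+2)$, which is (2). ∎
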